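# On the Number of Posterior Samples Needed for Robust and Adaptive Fidelity Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a robust adaptive semi-Markov decision process (SMDP) whose uncertainty set is rebuilt at each epoch $t$ from $m_t$ fresh posterior samples, as in the scheme of Gupta and Srivastava for human-in-the-loop queues. We ask how many samples keep the worst-case value below the true value of the recommended policy at all times. A union bound requires $\sum_t 1/m_t<\infty$. For lognormal service times, a true model drawn from the prior, and schedules obeying a monotonicity condition, we show that the exact requirement is $\sum_t \log t\,\log\log t/(t\,m_t)<\infty$. After $m_t$ is scaled by a constant, this suffices for every finite SMDP, prior and exploration rule, and it is necessary in a two-state queue. The constant must in general be exponential in the number of states. For Gaussian priors and known variances, under nondegeneracy, visit-frequency and growth conditions, we also obtain the exact test for each instance.**

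## I. Introduction

A decision support system for a human operator has to learn the operator's service times while it is in use. Its recommendations are easier to trust if each comes with a performance guarantee. Since the system runs indefinitely, these guarantees should hold simultaneously.

Gupta and Srivastava [1] design such a system for fidelity selection in a queue. At every epoch they update a posterior over lognormal service time distributions and sample models from it. They discard outlying samples and solve a robust Bellman equation [2], [3] over the rest. Their Theorem 2 asserts, by a union bound over time, that the resulting policies are robust with a prescribed probability. The number of samples is not specified. We show that the assertion depends on this number, and we determine how slowly it can grow.

Existing guarantees for sampled models mostly concern a single data set. These include Bayesian ambiguity sets [4], value-at-risk Bellman operators [5], and the scenario approach [6], [7]. The closest argument to ours is that of Asmuth et al. [8]. They use the posterior rank of the true value to show that one of several sampled models is optimistic, and then take a union bound over resampling steps. When sampling occurs at every epoch, this route needs $\sum_t1/m_t<\infty$, so even $m_t=t$ is too small. The algorithms in [9], [10] need at most logarithmically many samples, but they sample from inflated Dirichlet posteriors.

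Confidence sequences [11], [12], recently applied to MDP verification [13], avoid a union bound over epochs by using specially constructed regions. They do not say how often a finite sample from the exact posterior fails. The crossing probabilities of posterior quantiles are classical for a Gaussian mean [14], and bounds for arbitrary priors are known for a fixed hypothesis [15]. The main difficulty here is to control a moving quantile of a nonlinear value function under an arbitrary prior and adaptive data collection.

We make four contributions:

1. We give a necessary and sufficient test on the sampling schedule, with threshold $m_t=(\log t)^2(\log\log t)^2$.
2. We prove a maximal inequality for the posterior rank of the true parameter that holds for every prior and every measurable function. To our knowledge it is new in this generality.
3. For nondegenerate Gaussian instances with stable visit frequencies, we find the exact threshold. It is $(\log t)^{1+1/\nu}$ up to an explicit power of $\log\log t$, where $\nu\ge1$ is an explicit constant of the instance.
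4. We construct SMDPs in which linearly many samples are needed over a horizon that is exponential in the number of states.

Section II formulates the problem, Section III states the results, and Section IV illustrates them. Section V concludes. The proofs of the theorems are in the Appendix.

## II. Background and Problem Formulation

### A. Problem Setup

In the queue of [1], tasks arrive at Poisson rate $\lambda$ to a finite buffer. The state consists of the queue length $q$ and the operator's cognitive level. The operator can wait, rest, skip a task (S), or serve it with normal (N) or high (H) fidelity. An action $a$ of duration $\tau$ earns $r_a-c(q\tau+\lambda\tau^2/2)$. Each combination of cognitive level and fidelity has an unknown lognormal service time.

We work with a class of SMDPs that contains this queue. The state space $\mathcal S$ and the action sets $\mathcal A_s$ are finite, and the discount factor is $\gamma\in(0,1)$. Sojourn times are positive real random variables with finite second moments. There are $K\ge1$ unknown distributions $F_{\theta_1},\dots,F_{\theta_K}$ from a parametric family. Each pair $(s,a)$ either has a known sojourn distribution or has a *type* $k$, in which case $\tau\sim F_{\theta_k}$. The kernel $\mathbb P(s'|\tau,s,a)$ and the reward $r(s,a,\tau)=O(1+\tau^2)$ are known.

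For a parameter vector $\vartheta$, let
$$\mathcal J^{sa}(\vartheta,V)=\mathbb E_\vartheta[r(s,a,\tau)+\gamma^\tau V(s')]=R_\vartheta(s,a)+\sum_{s'}G_\vartheta(s'|s,a)V(s').$$
Let $V^\pi_\vartheta$ be the value of a deterministic stationary policy $\pi$, and let $V^*_\vartheta$ be the optimal value. The number of state-policy pairs is $M=|\mathcal S|\prod_s|\mathcal A_s|$.

### B. Sampled Uncertainty Sets

Let $\mathcal F_t$ be the history at the start of epoch $t\ge1$, including all earlier posterior samples. Let $\Pi_t$ be the posterior given $\mathcal F_t$, and let $n_k(t)$ count the observed service times of type $k$.

At epoch $t$, the system draws $m_t$ fresh independent samples from $\Pi_t$. The uncertainty set $\mathcal P_t^{sa}$ retains those lying in an $\mathcal F_t$-measurable region $\mathcal C_t^{sa}$, where
$$\Pi_t\Big(\bigcap_{s,a}\mathcal C_t^{sa}\Big)\ge1-\delta_t,\qquad 0\le\delta_t\le\tfrac12 .$$
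We call this step *trimming*. If all the sets are nonempty, the system solves
$$V_t(s)=\max_{a\in\mathcal A_s}\ \min_{\vartheta\in\mathcal P_t^{sa}}\mathcal J^{sa}(\vartheta,V_t)\tag{1}$$
and recommends a maximizing policy $\pi_t$. This is equation (4) of [1], and our results concern its exact solution. The executed action is chosen by an *exploration rule*, which may be any randomized function of the history and the current samples.

Let $V_t^\pi$ solve (1) with the action fixed to $\pi(s)$. The operators involved are monotone contractions. Hence
$$V_t=V_t^{\pi_t}\ge V_t^\pi,\qquad V_t^\pi\le V^\pi_\vartheta\quad\text{for every }\vartheta\in\textstyle\bigcap_{s,a}\mathcal P_t^{sa}.\tag{2}$$

A finite sample from a continuous posterior almost surely misses the true model. We therefore define robustness through values, as in [4]. Epoch $t$ is **robust** if its sets are nonempty and $V_\theta^{\pi_t}\ge V_t$ in every state. It **overshoots** if its sets are nonempty and $V_t(s)>V^*_\theta(s)$ for some $s$. An overshooting epoch promises a value that no policy attains.

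In the *Gaussian case*, a service time of type $k$ satisfies $\log\tau\sim\mathcal N(\theta_k,\sigma_k^2)$ with $\sigma_k$ known, as in the experiments of [1], and the $\theta_k$ have independent Gaussian priors. Coordinate $k$ of sample $i$ is then
$$\hat\mu_{k,t}+\omega_{k,t}\,\xi^i_{k,t},$$
where $\hat\mu_{k,t}$ and $\omega_{k,t}^2$ are the posterior mean and variance, and the $\xi^i_{k,t}$ are independent standard normal variables. Let $\bar\Phi$ denote the standard normal tail. *Interval trimming* retains sample $i$ for the pairs of type $k$ when $|\xi^i_{k,t}|\le z_t$, where $2\bar\Phi(z_t)=\delta_t/K$. Pairs with a known sojourn distribution retain every sample.

### C. Sampling Schedules

A deterministic schedule $(m_t,\delta_t)$ is *regular* if there are a nonincreasing sequence $\epsilon_t\in(0,1]$ and a constant $c_0\ge1$ such that
$$\frac{\epsilon_t}{c_0}\le\min\Big\{1,\ \delta_t+\frac{\log(t+1)}{m_t}\Big\}\le c_0\epsilon_t .\tag{3}$$
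This is the usual monotonicity hypothesis of an integral test, with room for rounding. For $\nu\ge1$, define
$$I_\nu=\sum_{t\ge3}\frac{(\log\log t)^{(\nu+1)/2}}{t}\,\epsilon_t^{\nu}.\tag{4}$$
Replacing the schedule by $(Am_t,\delta_t/A)$, for a fixed integer $A\geq 1$, affects neither regularity nor the convergence of $I_\nu$.

## III. Robustness over an Infinite Horizon

Let $h^2(F,F')=1-\int\sqrt{dF\,dF'}$ be the squared Hellinger distance. Our general upper bounds use two assumptions.

(A1) The true parameter $\theta$ is drawn from the prior, which may be any probability distribution.

(A2) For some $D\ge1$ and every $n\ge1$, there is an estimator $\hat F_n$ based on $n$ observations such that $\mathbb P_F\big(nh^2(\hat F_n,F)>D(1+x)\big)\le e^{-x}$ for all $F$ in the family and all $x\ge0$.

Assumption (A2) is a finite-dimensionality condition in the spirit of Le Cam [16]. The estimator is used only in the analysis.

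*Lemma 1:* The lognormal family, with both parameters unknown and unrestricted, satisfies (A2) with $D=11$.

*Proof:* See Appendix A. ∎

Thus the upper bounds cover the normal-inverse-chi-squared model of [1]. Our main result is the following.

*Theorem 1:* Let the schedule be regular.

(i) Suppose that $I_1<\infty$ and that (A1) and (A2) hold. For every SMDP, trimming and exploration rule, almost surely all but finitely many epochs are robust. Moreover, under the schedule $(Am_t,\delta_t/A)$ with integer $A\ge1$,
$$\mathbb P(\text{every epoch is robust})\ \ge\ 1-C\,DK^2M\,\frac{(1+\log A)^2}{A},\tag{5}$$
where $C$ depends only on the original schedule.

(ii) Suppose that $I_1=\infty$. For every $\alpha<1$ there is a two-state fidelity selection queue in the Gaussian case, with interval trimming, in which infinitely many epochs overshoot with probability at least $\alpha$. The queue does not depend on the schedule, and every action is executed infinitely often.

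*Proof:* See Appendices B and D. ∎

Part (i) rests on the next inequality. For a measurable real function $f$ of the parameter vector, the *posterior rank* of the true parameter is
$$U_t=\Pi_t\{\vartheta:f(\vartheta)\le f(\theta)\}.$$
At a fixed time, $\mathbb P(U_t\le u)\le u$, so a union bound over $T$ epochs gives $uT$.

*Theorem 2:* Under (A1) and (A2), for every $f$, every exploration rule, every integer $T\ge2$ and every $0<u\le1/16$,
$$\mathbb P\Big(\min_{t\le T}U_t\le u\Big)\le2^{16}DK^2\,u\log(1/u)\log T .$$

*Proof:* See Appendix A. ∎

The order $u\log(1/u)\log T$ is that of repeated significance tests for a Gaussian mean [14]. Theorem 2 obtains it with no smoothness of the prior or of $f$, and with no normal approximation.

We next determine the threshold for an individual instance. Consider the Gaussian case, fix $\theta$, and condition on it. We assume the following.

(B1) The optimal policy $\pi^*$ for $\theta$ is unique, and $\nabla_\theta V^{\pi^*}_\theta(s)\ne0$ for every $s$.

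(B2) Almost surely, $n_k(t)\to\infty$ for every $k$. For each type $k$ used by $\pi^*$, there is a constant $p_k>0$ such that $n_k(t)=p_kt+O(t/\log^2t)$ almost surely.

Types not used by $\pi^*$ may be explored arbitrarily rarely, as long as their exploration never stops.

Let $G$ be the matrix with entries $G_\theta(s'|s,\pi^*(s))$, and let $Q=(I-G)^{-1}$. Let $\mathcal S_k$ be the set of states at which $\pi^*$ uses type $k$. For $s\in\mathcal S_k$, let $g(s)$ be the derivative of $\mathcal J^{s\pi^*(s)}(\vartheta,V_\theta^*)$ in $\vartheta_k$ at $\vartheta=\theta$. Define
$$a_k(s)=\sum_{s'\in\mathcal S_k}Q(s,s')\,|g(s')|,\qquad b_k(s)=\sum_{s'\in\mathcal S_k}Q(s,s')\,g(s').$$
Differentiating the Bellman equation gives $b_k(s)=\partial V^{\pi^*}_\theta(s)/\partial\theta_k$. With sums taken over the types used by $\pi^*$, set
$$\nu(s)=\frac{\big(\sum_ka_k(s)\sigma_k/\sqrt{p_k}\big)^2}{\sum_kb_k(s)^2\sigma_k^2/p_k},\qquad\nu=\min_s\nu(s)\ \ge 1 .\tag{6}$$

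*Theorem 3:* Consider the Gaussian case with interval trimming and a regular schedule, and assume (B1) and (B2).

(i) If $I_\nu<\infty$ and $m_t$ is bounded by a polynomial in $t$, then almost surely all but finitely many epochs are robust and have $\pi_t=\pi^*$.

(ii) If $I_\nu=\infty$, then almost surely infinitely many epochs overshoot.

*Proof:* See Appendix C. ∎

The factor $M$ in (5) is exponential in the number of states. Our last theorem shows that such a factor is unavoidable for general SMDPs. Fresh samples can make the recommended policy vary at random until it reaches one whose guarantee is false.

*Theorem 4:* Let $m\ge2$ and $d=\lceil\log_2(2m)\rceil$. Let $\mathcal W$ be a finite set of epochs at which $m_t=m$ and there is no trimming. There is an SMDP with $d+2$ states, at most two actions per state, one unknown lognormal distribution and a finitely supported prior such that, under (A1) and every exploration rule,
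$$\mathbb P(\text{every epoch in }\mathcal W\text{ is robust})\le e^{-|\mathcal W|/(8m)}+\frac{d+1}{m}.$$

*Proof:* See Appendix E. ∎

## IV. Illustrations

*Sample counts.* Take $\delta_t=O(t^{-2})$ and $m_t\asymp(\log t)^2(\log\log t)^b$. Then $I_1<\infty$ exactly when $b>2$. In particular, no constant multiple of $(\log t\,\log\log t)^2$ samples is enough. A different trimming rule cannot repair the queue of Theorem 1(ii), because deleting samples either raises $V_t$ or empties a set.

For an instance with index $\nu$, the schedule $m_t\asymp(\log t)^{1+1/\nu}(\log\log t)^b$ passes the test exactly when $b>\frac12+\frac3{2\nu}$. Hence a fixed number of samples, or even $O(\log t)$ samples, fails almost surely in every instance covered by Theorem 3.

If $g$ has one sign on each $\mathcal S_k$, and $n$ types contribute equally to (6) while the others contribute nothing, then $\nu(s)=n$. Spreading the uncertainty over more cognitive levels can therefore reduce the number of samples needed. The estimation errors of different types partly cancel, while their worst-case margins add.

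*The radius in [1].* The quantity $\Psi_t\propto t^{-2}$ appears in [1] both as a confidence level and as an $\ell_1$ radius around the posterior mean kernel. We have adopted the first reading, with $\delta_t$ in its place. Theorem 1 shows that $t^{-2}$ can then be relaxed to $1/(\log t\,(\log\log t)^b)$ exactly when $b>2$.

Under the second reading, the sets in the Gaussian case are eventually empty. A sample has log-variance $\sigma_k^2$, whereas the mean kernel has log-variance $\sigma_k^2+\omega_{k,t}^2$, with $\omega_{k,t}^2=\Omega(1/t)$. Their probabilities of the event $|\log\tau-\vartheta_k|\le\sigma_k$ therefore differ by $\Omega(1/t)$, which eventually exceeds $\Psi_t$.

*The multiplier.* Take $m_t=A\lceil\log_2(t+1)\rceil^3$ with no trimming, and fix $\alpha\in(0,1)$. Consider SMDPs with at most $n$ states, at most two actions per state and one unknown lognormal distribution. The least $A$ that makes every epoch robust with probability $\alpha$ in all of them is $2^{(1+o(1))n}$.

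The upper bound is (5) with $M\le n2^n$. For the lower bound, fix $\eta>0$ and suppose that $A\le2^{(1-\eta)n}$. Apply Theorem 4 with $\mathcal W=\{2^{n-1},\dots,2^n-1\}$ and $m=An^3$. Then $d+2\le n$ for large $n$, and the probability bound tends to zero.

## V. Conclusions

For regular schedules, we determined exactly how many fresh posterior samples, and how much trimming, are compatible with robustness at all times. The required number of samples is polylogarithmic but exceeds $(\log t)^2$ in the worst case. The lower bounds concern schemes that, like [1], resample from the exact posterior at every epoch. They do not cover schemes that inflate the posterior or resample rarely. The SMDP of Theorem 4 is not a queue, and whether the constant in (5) can be made polynomial for fidelity selection queues remains open.

## Appendix

We realize the process as follows. Given $\theta$, each type has an infinite list of independent service times, which is read in order. All other randomness comes from an independent sequence of uniform variables. At a stopping time, conditionally on the history and on $\theta$, the unread entries remain independent with laws $F_{\theta_k}$.

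### A. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1:* The case $n=1$ is trivial because $h^2\le1$. For $n\ge2$, use the maximum likelihood estimates $(\hat\mu,\hat\sigma)$. By affine equivariance, we may assume that the logarithms of the data are standard normal. Then
$$h^2=1-\sqrt{\frac{2\hat\sigma}{1+\hat\sigma^2}}\,\exp\Big(-\frac{\hat\mu^2}{4(1+\hat\sigma^2)}\Big)\le(1-\hat\sigma)^2+\frac{\hat\mu^2}{4}.$$

The variable $\chi=\sqrt n\hat\sigma$ is a 1-Lipschitz function of the logarithms, and $\mathbb E\chi^2=n-1$. Such a function has variance at most one, and it deviates from its mean by more than $v$ with probability at most $2e^{-v^2/2}$ [18]. The variance bound gives $|\mathbb E\chi-\sqrt n|\le\sqrt2$. Also, $\sqrt n\hat\mu$ is standard normal. So, with probability at least $1-4e^{-v^2/2}$,
$$nh^2\le(\sqrt2+v)^2+v^2/4\le4+9v^2/4 .$$
Taking $v^2=2(x+\log4)$ proves the lemma. ∎

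*Proof of Theorem 2:* We freeze a posterior quantile and renew it only when necessary. Each frozen quantile fails with probability $O(u)$, and a two-point testing argument shows that renewals are rare. The use of geometrically growing sample sizes is standard for iterated-logarithm bounds [11], [12].

We may assume that $3Ku\log T\le1$, since otherwise the bound exceeds one. Put
$$B=4D\log(1/u),\qquad\eta=\frac1{256KB}.$$

*Step 1: localization.* Let $\hat F_{k,n}$ be the estimator computed from the first $n$ entries of list $k$. Let $\mathcal G_t$ be the set of $\vartheta$ such that $nh^2(\hat F_{k,n},F_{\vartheta_k})\le B$ for all $k$ and all powers of two $n\le n_k(t)$. This set is $\mathcal F_t$-measurable. The triangle inequality, applied at the largest such power of two, gives
$$n_k(t)\,h^2(F_{\vartheta_k},F_{\vartheta'_k})\le8B\qquad\text{for all }\vartheta,\vartheta'\in\mathcal G_t.\tag{7}$$

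Let $E$ be the event that $nh^2(\hat F_{k,n},F_{\theta_k})>B$ for some $k$ and some power of two $n\le T$. There are at most $3\log T$ such powers, and $B\ge D(1+3\log(1/u))$. Hence (A2) gives $\mathbb P(E)\le3Ku^3\log T\le u^2$. Since $\Pi_t(\mathcal G_t^c)\le\mathbb P(E|\mathcal F_t)$ for $t\le T$, Doob's maximal inequality yields
$$\mathbb P\big(\Pi_t(\mathcal G_t^c)>u\text{ for some }t\le T\big)\le u.\tag{8}$$

*Step 2: stages.* The first stage starts at time 1. For a stage starting at a stopping time $t_0\le T$, let
$$y=\inf\{y':\Pi_{t_0}(f\le y')\ge8u\},\qquad\Lambda=\{f\le y\}.$$
Then $\Pi_{t_0}(\Lambda)\ge8u$ and $\Pi_{t_0}(f<y)\le8u$. The stage ends at the first time $t_1>t_0$ at which one of the following holds:

- (a) $\Pi_{t_1}(\Lambda)\le u$;
- (b) $n_k(t_1)>(1+\eta)\,n_k(t_0)$ for some $k$;
- (c) $t_1=T+1$.

A new stage starts at $t_1$ if $t_1\le T$ and $\Pi_{t_1}(\mathcal G_{t_1}^c)\le u$. Otherwise the construction stops. Outside the event in (8), the intervals $[t_0,t_1)$ cover $\{1,\dots,T\}$.

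For $t_0\le t<t_1$ we have $\Pi_t(\Lambda)>u$, so $U_t\le u$ forces $f(\theta)<y$. Given $\mathcal F_{t_0}$, the latter event has probability at most $8u$. Therefore
$$\mathbb P\Big(\min_{t\le T}U_t\le u\Big)\le u+8u\,\mathbb E[\text{number of stages}].\tag{9}$$

*Step 3: short stages.* Call a stage *short* if neither (b) nor (c) holds at its end, and let $Z$ be this event. On $Z$, condition (a) holds. Hence
$$\mathbb P(Z,\ \theta\in\Lambda\mid\mathcal F_{t_0})=\mathbb E[\mathbf 1_Z\,\Pi_{t_1}(\Lambda)\mid\mathcal F_{t_0}]\le u.\tag{10}$$

Given $\mathcal F_{t_0}$, the event $Z$ is determined by the auxiliary uniforms and the next $\lfloor\eta n_k(t_0)\rfloor$ entries of each list $k$. Indeed, reading one further entry triggers (b). Let $w(\vartheta)$ be the probability of $Z$ when these entries are generated under $\vartheta$.

Total variation distance is at most $\sqrt2h$, and $h^2$ is subadditive over product measures. So (7) gives
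$$|w(\vartheta)-w(\vartheta')|\le\sqrt{16KB\eta}=\tfrac14\qquad\text{for all }\vartheta,\vartheta'\in\mathcal G_{t_0}.$$
By (10), $\int_\Lambda w\,d\Pi_{t_0}\le u$. Since $\Pi_{t_0}(\Lambda\cap\mathcal G_{t_0})\ge7u$, the infimum of $w$ on $\mathcal G_{t_0}$ is at most $1/7$. Consequently,
$$\mathbb P(Z\mid\mathcal F_{t_0})\le\tfrac17+\tfrac14+u<\tfrac12 .$$

*Step 4: counting.* By Step 3, the expected number of stages is at most twice the expected number of stages that are not short. Each type triggers (b) at most $1+\log T/\log(1+\eta)\le1+2\eta^{-1}\log T$ times, and (c) occurs at most once. Thus at most
$$1+K+2^{11}DK^2\log(1/u)\log T$$
stages are not short. Substituting in (9) proves the theorem. ∎

### B. Proof of Theorem 1(i)

Let $T_j=2^{2^j}$. Block $0$ is $\{1,2\}$, and block $j\ge1$ consists of the integers in $(T_{j-1},T_j]$. Define
$$u_j=4^{-j}+\max_{t\in\text{block }j}\Big(2\delta_t+\frac{4\log(t+1)}{m_t}\Big).$$
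Since $I_1<\infty$, we have $\epsilon_t\to0$. Thus (3) gives $u_j\le4^{-j}+4c_0\epsilon_{T_{j-1}}$ for large $j$. Block $j\geq 1$ contributes at least a constant times $j2^j\epsilon_{T_j}$ to $I_1$. It follows that
$$\sum_j(1+j)\,2^ju_j<\infty.\tag{11}$$

Run the schedule $(Am_t,\delta_t/A)$, and put $\ell=1+\log A$ and $v_j=\ell u_j/A$. Consider the $M$ functions $f(\vartheta)=V^\pi_\vartheta(s)$. Call a sample a *witness* for $f$ if it lies in every $\mathcal C_t^{sa}$ and satisfies $f(\vartheta)\le f(\theta)$. By (2), an epoch is robust if each of the $M$ functions has a witness.

Suppose that $t$ lies in block $j$ and that the rank for $f$ satisfies $U_t>v_j$. Given $\mathcal F_t$ and $\theta$, each sample is a witness with probability at least $v_j-\delta_t/A\ge v_j/2$. The probability of having no witness is then at most
$$e^{-Am_tv_j/2}\le(t+1)^{-2\ell}.$$

Let $j_0$ be such that $v_j\le1/16$ for all $j\ge j_0$. Apply Theorem 2 with $T=T_j$ and $u=v_j$. The probability that some epoch in a block $j\ge j_0$ is not robust is at most
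$$2^{16}DK^2M\sum_{j\ge j_0}2^jv_j\log\frac1{v_j}\;+\;M\sum_{j\ge j_0}\ \sum_{t\in\text{block }j}(t+1)^{-2\ell}.\tag{12}$$
Here $\log(1/v_j)\le j\log4+\log A$.

For $A=1$, (11) shows that (12) tends to zero as $j_0\to\infty$. This proves the almost sure statement.

If $v_j\le1/16$ for all $j$, take $j_0=0$. By (11), the first term of (12) is $O(DK^2M\ell^2/A)$. The second is at most $M4^{-\log A}\le M/A$. This gives (5). Otherwise $\ell/A>1/(16\max_ju_j)$, and (5) is trivial for large enough $C$. ∎

### C. Proof of Theorem 3

We use the Kolmogorov–Erdős test in Feller's form [17]. Let $W$ be a standard Brownian motion and let $\phi_t$ be a positive nondecreasing sequence. Then $W(t)>\phi_t\sqrt t$ for infinitely many integers $t$ with probability zero or one, according as $\sum_t t^{-1}\phi_te^{-\phi_t^2/2}$ converges or diverges.

*Lemma 2:* Let $\epsilon_t\in(0,1]$ be nonincreasing and let $\kappa>0$. Define $x_t$ by $\bar\Phi(x_t)=\min\{\kappa\epsilon_t,1/8\}$, and put $\phi_t^\pm=\sqrt\nu\,x_t\pm1/x_t$. Both sequences $\phi_t^\pm$ are positive and nondecreasing. For each of them, the Kolmogorov–Erdős series converges if and only if $I_\nu<\infty$.

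*Proof:* The sequence $x_t$ is nondecreasing and exceeds one, which gives the first claim. Since $\bar\Phi(x)\asymp e^{-x^2/2}/x$ for $x\ge1$,
$$\phi_t^\pm e^{-(\phi^\pm_t)^2/2}\asymp x_te^{-\nu x_t^2/2}\asymp\epsilon_t^\nu\big(\log(e/\epsilon_t)\big)^{(\nu+1)/2}.$$

If the series converges, then $\sum_t\epsilon_t^\nu/t<\infty$, and monotonicity gives $\epsilon_t^\nu=O(1/\log t)$. Hence $\log\log t=O(\log(e/\epsilon_t))$, and $I_\nu<\infty$.

Conversely, the terms with $\epsilon_t\ge\log^{-2}t$ are at most a constant times the corresponding terms of $I_\nu$. The remaining terms are $O(t^{-1}\log^{-3/2}t)$, which is summable. ∎

*Proof of Theorem 3:* Write $V^*=V^*_\theta$, and let $\beta(s)^2>0$ be the denominator in (6). Constants in almost sure bounds may depend on the sample path. In Steps 1 and 2, $k$ ranges over the types used by $\pi^*$.

*Step 1: estimation error.* Define the $\mathcal F_t$-measurable variable
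$$Y_t(s)=\frac{\sqrt t}{\beta(s)}\sum_kb_k(s)(\hat\mu_{k,t}-\theta_k).$$
Represent the sum of the first $n$ centered log service times of type $k$ as $\sigma_kB_k(n)$, where the $B_k$ are independent Brownian motions. Gaussian tail bounds and the Borel–Cantelli lemma show that any Brownian motion $B$ almost surely satisfies
$$|B(t')-B(t'')|=O\big(\sqrt{(1+|t'-t''|)\log t}\,\big)\quad\text{uniformly in }t',t''\in[0,2t].\tag{13}$$

The posterior mean satisfies
$$\hat\mu_{k,t}-\theta_k=\frac{\sigma_kB_k(n_k(t))+O(1)}{n_k(t)+O(1)}.$$
By (B2) and (13), $B_k(n_k(t))=B_k(p_kt)+O(\sqrt{t/\log t})$. Therefore $\hat\mu_{k,t}-\theta_k=O(\sqrt{\log t/t})$, and
$$Y_t(s)=\frac{W_s(t)}{\sqrt t}+O\Big(\frac1{\sqrt{\log t}}\Big),\qquad\sqrt t\,\omega_{k,t}=\frac{\sigma_k}{\sqrt{p_k}}+O\Big(\frac1{\log^2t}\Big).\tag{14}$$
Here $W_s(t)=\beta(s)^{-1}\sum_kb_k(s)\sigma_kB_k(p_kt)/p_k$ is a standard Brownian motion.

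*Step 2: linearization.* Suppose that the sets at epoch $t$ are nonempty, and that every sample retained for type $k$ has $|\vartheta_k-\theta_k|\le\rho\le1$. On the range $|\vartheta_k-\theta_k|\le1$, the functions $R_\vartheta$ and $G_\vartheta$ are smooth, and the row sums of $G_\vartheta$ are bounded away from one. By contraction, $\Delta=V_t^{\pi^*}-V^*$ is $O(\rho)$.

For $s\in\mathcal S_k$, Taylor expansion gives
$$\mathcal J^{s\pi^*(s)}(\vartheta,V_t^{\pi^*})=V^*(s)+g(s)(\vartheta_k-\theta_k)+(G\Delta)(s)+O(\rho^2).$$
Minimizing over the retained samples and solving for $\Delta$, we obtain $\Delta=Qe+O(\rho^2)$. Here
$$e(s)=g(s)(\hat\mu_{k,t}-\theta_k)+\omega_{k,t}\min_{i\text{ retained}}g(s)\,\xi^i_{k,t}\qquad(s\in\mathcal S_k),$$
and $e(s)=0$ at states where $\pi^*$ uses a known distribution.

Now assume that all retained $\xi^i_{k,t}$ are $O(\sqrt{\log t})$, so that $\rho^2=O(\log t/t)$. For $0\le x=O(\sqrt{\log t})$, consider the inequality
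$$\frac{\sqrt t}{\beta(s)}\big(V_t^{\pi^*}(s)-V^*(s)\big)\ \le\ Y_t(s)-\sqrt{\nu(s)}\,x+O\Big(\frac1{\sqrt{\log t}}\Big).\tag{15}$$
Since $Q$ has nonnegative entries, (14) gives two conclusions.

- If each type has a retained value $\xi\ge x$ and a retained value $\xi\le-x$, then (15) holds.
- If all retained values satisfy $|\xi|\le x$, then (15) holds with the inequality reversed.

*Step 3: proof of (i).* Replace $\epsilon_t$ by $\max\{\epsilon_t,\log^{-2}(t+2)\}$. This preserves monotonicity, the upper bound in (3), and the convergence of $I_\nu$. In particular $\epsilon_t\to0$. Apply Lemma 2 with $\kappa=2c_0$. Then $x_t=O(\sqrt{\log\log t})$, and for large $t$,
$$\mathbb P(x_t\le\xi\le z_t)\ge2c_0\epsilon_t-\delta_t\ge\frac{2\log(t+1)}{m_t}.$$

By the Borel–Cantelli lemma, the following hold almost surely for all large $t$.

- Every type has retained values $\xi\ge x_t$ and $\xi\le-x_t$, since this fails with probability at most $2K(t+1)^{-2}$.
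- Every type has a retained value with $|\xi|\le1$, since $m_t/\log t\to\infty$ and $z_t\to\infty$.
- All values $\xi^i_{k,t}$ are $O(\sqrt{\log t})$, since $m_t$ is polynomially bounded.

Lemma 2 gives $W_s(t)/\sqrt t\le\phi_t^-$ for every $s$ and all large $t$. With $x=x_t$, the right side of (15) is therefore at most $-1/x_t+O(1/\sqrt{\log t})$, which is eventually negative. Hence $V_t^{\pi^*}<V^*$ for large $t$. Step 2 also gives $V_t^{\pi^*}\to V^*$.

Let $a\ne\pi^*(s)$. If $(s,a)$ has type $k$, a retained sample with $|\xi|\le1$ has its $k$th coordinate converging to $\theta_k$, because $n_k(t)\to\infty$. So, whether or not the distribution of $(s,a)$ is known,
$$\limsup_{t\to\infty}\ \min_{\vartheta\in\mathcal P_t^{sa}}\mathcal J^{sa}(\vartheta,V_t^{\pi^*})\le\mathcal J^{sa}(\theta,V^*)<V^*(s).$$
For large $t$, the vector $V_t^{\pi^*}$ thus solves (1), with unique maximizer $\pi^*$. This proves (i).

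*Step 4: proof of (ii).* Use the original $\epsilon_t$, and apply Lemma 2 with $\kappa=1/(16Kc_0)$. By (3),
$$q_t:=\mathbb P(x_t<|\xi|\le z_t)=\Big(2\bar\Phi(x_t)-\frac{\delta_t}K\Big)_+\le\min\Big\{\frac18,\ \frac{\log(t+1)}{8Km_t}\Big\}.$$
Let $E_t$ be the event that the first sample is retained for every type and that all retained values satisfy $|\xi|\le x_t$. On $E_t$ the sets are nonempty. Since $\mathbb P(|\xi|\le\min\{x_t,z_t\})\ge1/2$ and $1-q_t\ge e^{-2q_t}$,
$$\mathbb P(E_t\mid\mathcal F_t)\ge2^{-K}(1-q_t)^{Km_t}\ge2^{-K}(t+1)^{-1/4}.\tag{16}$$

Choose $s$ with $\nu(s)=\nu$, and define
$$L_t=\big\{Y_t(s)\ge\sqrt\nu\,x_t+1/(2x_t)\big\}\in\mathcal F_t .$$
By Lemma 2, almost surely $W_s(t)/\sqrt t>\phi_t^+$ for infinitely many $t$. At these times the law of the iterated logarithm forces $x_t=O(\sqrt{\log\log t})$.

Take a large such $t$ and any integer $t'\in[t-\sqrt t,t]$. By (13), (14) and the monotonicity of $\phi_t^+$ and $x_t$,
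$$Y_{t'}(s)\ge\phi_t^+-O(1/\sqrt{\log t})\ge\phi^+_{t'}-\frac1{2x_{t'}} .$$
So $L_{t'}$ holds throughout this window. By (16), the window contributes $\Omega(t^{1/4})$ to $\sum_{t'}\mathbb P(L_{t'}\cap E_{t'}\mid\mathcal F_{t'})$. This sum therefore diverges almost surely. Since $L_t\cap E_t\in\mathcal F_{t+1}$, Lévy's conditional Borel–Cantelli lemma shows that $L_t\cap E_t$ occurs infinitely often.

On $L_t$, (14) and the law of the iterated logarithm again give $x_t=O(\sqrt{\log\log t})$. At every large epoch where $L_t\cap E_t$ occurs, the reversed form of (15) yields
$$\frac{\sqrt t}{\beta(s)}\big(V_t^{\pi^*}(s)-V^*(s)\big)\ge\frac1{2x_t}-O\Big(\frac1{\sqrt{\log t}}\Big)>0.$$
By (2), $V_t(s)>V^*(s)$, so the epoch overshoots. ∎

### D. Proof of Theorem 1(ii)

Take the queue with capacity one and a single cognitive level, so that resting is not needed. Set $\lambda=c=1$, $\gamma=e^{-1}$ and $r_N=1$, with $r_a=0$ for waiting and skipping. In state $0$ the operator waits an exponential time and moves to state $1$. In state $1$ the actions are S, N and H. The next state is then $0$ with probability $e^{-\tau}$ and $1$ otherwise.

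Skipping takes unit time. The two service times are lognormal with $\sigma_k=1$ and independent standard normal priors on $\theta_N$ and $\theta_H$. The exploration rule chooses uniformly among the available actions. Given $\theta$, the state-action pairs form an irreducible finite Markov chain. Its visit counts are linear in $t$ up to $O(\sqrt{t\log t})$, so (B2) holds.

The policy that selects H has values
$$V(0)=\frac{V(1)}2-1,\qquad V(1)=\frac{r_H-\mathbb E_{\theta_H}[\tau+\tau^2/2+e^{-2\tau}]}{1-\mathbb E_{\theta_H}[e^{-\tau}-e^{-2\tau}/2]}.$$
The value $V(1)$ is real analytic in $\theta_H$ and tends to $-\infty$ as $\theta_H\to\infty$. Its derivative thus vanishes only on a discrete set, and the same is true of $V(0)$.

For each $\theta$, these values tend to infinity with $r_H$, while the values of the other two policies do not depend on $r_H$. We can therefore choose $r_H$ so that, with prior probability at least $\alpha$, (B1) holds with H optimal.

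For such $\theta$, the optimal policy uses an unknown distribution in only one state. Hence $a_H(s)=|b_H(s)|$ and $\nu=1$. Theorem 3(ii) completes the proof. ∎

### E. Proof of Theorem 4

*The prior.* Use labels $z=(y,w)\in\{0,\dots,2^d-1\}\times\{0,1\}^d$ with independent coordinates. Let $y$ be uniform, and let $\mathbb P(w_j=1)=2^{-1/m}$. Assign distinct locations $\mu_z\in[0,\zeta]$ to the labels, and let $\log\tau\sim\mathcal N(\mu_z,1)$.

For $t\in\mathcal W$, the posterior is a function of an initial segment of the single service list, of length at most $\max\mathcal W$. As $\zeta\to0$, its expected total variation distance from the prior tends to zero, uniformly over SMDPs and exploration rules. Couple each sample at these epochs maximally with a sample from the prior, and choose $\zeta$ so that all the pairs agree with probability at least $1-1/m$. At this cost, we may treat the samples as independent prior samples that are also independent of the true label.

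The finitely many lognormal densities are linearly independent on $[1,2]$. Hence every function of $z$ equals $\mathbb E_z\psi(\tau)$ for some bounded $\psi$ supported on $[1,2]$. We can choose $\psi$ to depend linearly on the function.

*The SMDP.* The states are $\star,0,1,\dots,d$.

- Each state $j\ge1$ has two actions, both leading to $\star$. One has known duration and zero reward. The other has the unknown duration and expected reward $2w_j-1$.
- State $0$ has one action, with the unknown duration. It satisfies $R_z(0)=\kappa y^2$ and $G_z(j|0)=\kappa(C_1-2^jy)$ for $1\le j\le d$, with constants $\kappa,C_1>0$ chosen below. The remaining probability leads to $\star$.
- State $\star$ has two actions of known duration. One stays at $\star$ with zero reward. The other moves to $0$ with reward $-(\kappa4^d+2)$.

To realize the transitions from state $0$, choose $\psi_j$ with $\mathbb E_z\psi_j=-2^jy$ for $j\ge1$, and take $C_1\ge2\max_{j\ge1}\|\psi_j\|_\infty$. Choose $\psi_0$ with $\mathbb E_z\psi_0=\mathbb P_z(\tau>\tau_0)$, where $\tau_0\ge2$ is large enough that $\|\psi_0\|_\infty\le1/2$. Set
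$$\mathbb P(j\mid\tau,0)=\kappa\gamma^{-\tau}\big(C_1\mathbf 1\{\tau\le\tau_0\}+C_1\psi_0(\tau)+\psi_j(\tau)\big).$$
These functions are nonnegative and bounded, and they sum to at most one for small $\kappa$.

*Failure probability.* Let $(y^i,w^i)$ be the samples at an epoch $t\in\mathcal W$, and put $X_j=\min_iw^i_j$. The solution of (1) has $V_t(\star)=0$ and $V_t(j)=X_j$. The policy $\pi_t$ stays at $\star$, and it takes the uncertain action at $j$ exactly when $X_j=1$.

The $X_j$ are independent fair bits, independent of the $y^i$. Thus $v=\sum_j2^{j-1}X_j$ is uniform on $\{0,\dots,2^d-1\}$. For any label $z'=(y',w')$, the Bellman expression at state $0$ is
$$\mathcal J^{0}(z',V_t)=\kappa\Big[(y'-v)^2-v^2+C_1\sum_jX_j\Big].$$

Suppose that the true label $z=(y,w)$ has $w=(1,\dots,1)$. This fails with probability $1-2^{-d/m}\le d/m$. Then $V_\theta^{\pi_t}(j)=X_j$ for every $j\geq1$, and so $V_\theta^{\pi_t}(0)=\mathcal J^0(z,V_t)$.

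If $v=y$ and no sample has $y^i=y$, then $V_t(0)\ge V^{\pi_t}_\theta(0)+\kappa$, and the epoch is not robust. Since $2m\le2^d<4m$, this event has probability
$$2^{-d}(1-2^{-d})^m\ge\frac1{8m}.$$
Given $z$, these events are independent across $\mathcal W$. So none of them occurs with probability at most $e^{-|\mathcal W|/(8m)}$. Adding the exceptional probabilities $d/m$ and $1/m$ proves the theorem. ∎
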